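# Entrywise stability and robustness of ℓ₁-minimization with Weibull and Gaussian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector $\mathbf x\in\mathbb R^N$ is observed through $\mathbf y=A\mathbf x+\mathbf e\in\mathbb R^m$ and reconstructed by minimizing $\|\mathbf z\|_1$ subject to $A\mathbf z=\mathbf y$. For Gaussian matrices, and for Weibull matrices with exponent in $[1,2]$, the $\ell_2$-error is known to be controlled by the sparsity defect and the measurement error. We prove that the $\ell_\infty$-error is smaller than this bound by almost a factor $\sqrt m$ when $\mathbf x$ and $\mathbf e$ are fixed before $A$ is drawn. Precisely, if $N/m$ exceeds a constant and $1\le s\lesssim m/\ln(eN/m)$, then with high probability every entry is recovered within $Cm^{-1/2}\ln^{13}(N)(\sigma_s(\mathbf x)_2+\|\mathbf e\|_2)$. For Gaussian matrices, $\ln^{13}(N)$ is replaced by the optimal factor $\sqrt{\ln N}$. In that case, this parameter-free linear program achieves the $\ell_\infty/\ell_2$ guarantee of CountSketch with $m\asymp s\ln N$ measurements.

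*Key words:* compressive sensing, basis pursuit, instance optimality in probability, quotient property, delocalization, Weibull random variables.

## 1 Background and New Contributions

We study the reconstruction of $\mathbf x\in\mathbb R^N$ from $\mathbf y=A\mathbf x+\mathbf e\in\mathbb R^m$, $m<N$, by
$$\Delta_1(\mathbf y):=\operatorname*{argmin}_{\mathbf z\in\mathbb R^N}\|\mathbf z\|_1\quad\text{subject to }A\mathbf z=\mathbf y .$$
This program uses neither the sparsity of $\mathbf x$ nor the size of $\mathbf e$. The entries of $A$ are independent copies of $\xi/\sqrt m$. The matrix is called Gaussian if $\xi$ is standard normal. It is called Weibull with exponent $r$ if $\xi$ is symmetric and
$$\Pr(|\xi|\ge t)=\exp(-(\mu_rt)^r),\qquad \mu_r:=\sqrt{\Gamma(1+2/r)},$$
so that $\mathbb E\xi^2=1$. We write $\sigma_s(\mathbf x)_p$ for the $\ell_p$-distance from $\mathbf x$ to the $s$-sparse vectors, and $s_*:=m/\ln(eN/m)$.

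Our starting point is due to Wojtaszczyk [23] for Gaussian matrices (see [11, Chapter 11] for this form) and to Foucart [10, Theorem 2] for Weibull matrices with $1\le r\le2$. There are constants $c,C>0$ such that, if $N\ge Cm$ and $s\le cs_*$, then with probability at least $1-3e^{-cm}$,
$$\|\mathbf x-\Delta_1(A\mathbf x+\mathbf e)\|_p\le \frac{C}{s^{1-1/p}}\sigma_s(\mathbf x)_1+Cs_*^{1/p-1/2}\|\mathbf e\|_2,\qquad 1\le p\le 2,\tag{1}$$
for all $\mathbf x$ and $\mathbf e$. Let $S$ index $s$ largest absolute entries of $\mathbf x$. Applying (1) to the vector $\mathbf x_S$ and the error $A\mathbf x_{\overline S}+\mathbf e$ gives
$$\|\mathbf x-\Delta_1(A\mathbf x+\mathbf e)\|_2\le \|\mathbf x_{\overline S}\|_2+C\|A\mathbf x_{\overline S}\|_2+C\|\mathbf e\|_2.\tag{2}$$
For fixed $\mathbf x$, the right-hand side is typically of order $\sigma_s(\mathbf x)_2+\|\mathbf e\|_2$. This is $\ell_2$-instance optimality in probability, in the sense of [6].

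Estimate (2) allows the whole error to sit on one entry. To locate the significant entries of $\mathbf x$, one wants (1) for $p>2$, and above all for $p=\infty$. The robust null space property and the quotient property, from which (1) is derived, are formulated in [10] for every exponent. They cannot settle the question, however, because they yield estimates that are uniform in $\mathbf e$. If $\mathbf x=0$ and $\mathbf e$ is the first column of $A$, then $\Delta_1(\mathbf e)$ is the first canonical vector. Every $\ell_p$-error is then equal to one, while $\|\mathbf e\|_2\approx1$.

We show that this obstruction disappears when $\mathbf x$ and $\mathbf e$ do not depend on $A$.

**Theorem 1.** Let $1\le r\le2$ and $\kappa\ge1$. There are constants $c_1,c_2,C>0$, depending only on $r$ and $\kappa$, with the following property. Suppose that $N\ge c_1m$ and $1\le s\le c_2s_*$, and fix $\mathbf x\in\mathbb R^N$ and $\mathbf e\in\mathbb R^m$. If $A$ is a Weibull matrix with exponent $r$, then with probability at least $1-N^{-\kappa}$,
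$$\|\mathbf x-\Delta_1(A\mathbf x+\mathbf e)\|_\infty\le C\,\frac{\ln^{13}N}{\sqrt m}\,\big(\sigma_s(\mathbf x)_2+\|\mathbf e\|_2\big).\tag{3}$$

For Gaussian matrices we obtain the correct logarithmic factor. We also obtain a comparison of norms that involves no sparsity at all.

**Theorem 2.** Let $\kappa\ge1$ and $2\le m<N$, and fix $\mathbf x\in\mathbb R^N$ and $\mathbf e\in\mathbb R^m$. If $A$ is Gaussian, then with probability at least $1-N^{-\kappa}$ the error $\mathbf v:=\Delta_1(A\mathbf x+\mathbf e)-\mathbf x$ satisfies
$$\|\mathbf v\|_\infty\le C\sqrt{\frac{\ln N}{m}}\,\big(\|\mathbf v\|_2+\|\mathbf e\|_2\big).\tag{4}$$
If moreover $N\ge c_1m$ and $1\le s\le c_2s_*$, then with probability at least $1-N^{-\kappa}$,
$$\|\mathbf v\|_\infty\le C\sqrt{\frac{\ln N}{m}}\,\big(\sigma_s(\mathbf x)_2+\|\mathbf e\|_2\big).\tag{5}$$
The constants $c_1,c_2,C>0$ depend only on $\kappa$.

Interpolation with (2) supplies the missing range of exponents.

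**Corollary 3.** Let $A$ be Gaussian with $m\ge c_3s\ln N$, or Weibull with $1\le r\le2$ and $m\ge c_3s\ln^{26}N$, where $s\ge1$. If $N\ge c_1m$ and if $\mathbf x,\mathbf e$ are fixed, then with probability at least $1-N^{-\kappa}$,
$$\|\mathbf x-\Delta_1(A\mathbf x+\mathbf e)\|_p\le Cs^{1/p-1/2}\Big(\min\Big\{\sigma_s(\mathbf x)_2,\frac{\sigma_s(\mathbf x)_1}{\sqrt s}\Big\}+\|\mathbf e\|_2\Big),\qquad 2\le p\le\infty .$$
The constants depend only on $r$ and $\kappa$.

For $p=\infty$ and $\mathbf e=0$, this contains the $\ell_\infty/\ell_2$ guarantee, which CountSketch [3] achieves with $O(s\ln N)$ specially designed measurements and a median decoder. The theorems also show that the support and signs of an $s$-sparse vector can be read from the largest entries of $\Delta_1(\mathbf y)$, as soon as its nonzero entries exceed twice the bound (3) or (5) in modulus.

No decoder can improve the order of (5). Indeed, let $\mathbf x$ be $\lambda$ times a uniformly chosen canonical vector, and let $\mathbf e$ have independent $\mathcal N(0,1/m)$ entries. The mutual information between $\mathbf x$ and $(A,\mathbf y)$ is at most $\lambda^2m/2$. For $\lambda^2=\ln N/(4m)$ and $N$ large, Fano's inequality forces an $\ell_\infty$-error of at least $\lambda/2$ with probability at least $3/4$. The same argument shows that (3) is optimal up to the power of the logarithm. We do not claim that the power $13$ is sharp, and we treat only real vectors.

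The estimates (1) and (2) have been adapted to subgaussian matrices [7], to heavy-tailed matrices [14, 12], and to other norms than $\ell_1$ [4]. For Gaussian matrices and Gaussian noise, the $\ell_2$-error was determined asymptotically in [22, 15]. Entrywise estimates are available for the Lasso and related estimators [17, 21, 13], whose parameter is tuned to the noise level. Closest to our question is the work of Saligrama and Zhao [19] on sign recovery by thresholding $\Delta_1(\mathbf y)$, for Gaussian matrices and specific noise models. We know of no earlier bound of the type (3) or (5) for $\Delta_1$ with arbitrary fixed $\mathbf x$ and $\mathbf e$.

The proofs borrow several ideas. Removing one column is a standard route to entrywise bounds [13, 18]. Exploiting the exchangeability of the constraints of a linear program goes back at least to Clarkson [5]. The comparison with soft-thresholding in Section 4 is suggested by asymptotic analyses [8] and by Gordon's auxiliary problem [20]. Exact laws for related Gaussian objects appear in [1] for conic programs and in [9] for facets of random polytopes, and the latter are applied to basis pursuit in [15]. What replaces the curvature of a penalized least-squares objective in our proof of Theorem 1 is a recursion on the number of columns.

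Section 2 introduces the dual program and the quantity on which this recursion rests. Sections 3 and 4 prove Theorems 1 and 2. Each of them begins with deterministic arguments, continues with auxiliary lemmas, and ends with the probabilistic proof.

## 2 The Dual Program and Its Near-Maximizers

Let $\mathbf a_1,\dots,\mathbf a_N$ be the columns of $A$. Since the entries have a density, two properties hold almost surely: any $m$ columns are linearly independent, and no $\mathbf u\in\mathbb R^m$ satisfies $|\langle\mathbf a_j,\mathbf u\rangle|=1$ for more than $m$ indices. We assume both throughout.

Linear programming duality gives
$$Q:=\|\Delta_1(\mathbf y)\|_1=\max_{\mathbf u\in P}\langle\mathbf u,\mathbf y\rangle,\qquad P:=\{\mathbf u:|\langle\mathbf a_j,\mathbf u\rangle|\le1\text{ for all }j\}.$$
Every minimizer $\mathbf z$ and every maximizer $\mathbf u$ satisfy
$$z_j\langle\mathbf a_j,\mathbf u\rangle=|z_j|\qquad\text{for all }j.\tag{6}$$
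Consequently the minimizer is unique, has at most $m$ nonzero entries, and depends continuously on $\mathbf y$. When a maximizer must be selected, we take the one of least Euclidean norm.

Estimate (1) with $\mathbf x=0$ and $p=1$ is the $\ell_1$-quotient property. We only need its consequence
$$P\subseteq RB_2^m,\qquad R:=C\sqrt m,\tag{7}$$
where $B_2^m$ is the Euclidean unit ball. Thus the $\ell_2$-theory asks that $P$ be small. The $\ell_\infty$-theory will ask in addition that the almost optimal part of $P$ be large, in the following sense.

**Definition 4.** For $\delta\ge0$, the set of near-maximizers is
$$U_\delta:=\{\mathbf u\in P:\langle\mathbf u,\mathbf y\rangle\ge Q-\delta\}.$$
The width of a nonempty bounded set $U\subseteq\mathbb R^m$ is
$$\omega(U):=\frac1{\sqrt m}\,\mathbb E\sup_{\mathbf u\in U}\langle\mathbf g,\mathbf u\rangle,$$
where the expectation is over a standard Gaussian vector $\mathbf g$ only.

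The proof of Theorem 1 links three implications. One large entry of the error forces $U_\delta$ to be narrow. If $U_\delta$ is narrow, then appending a few independent columns lowers $Q$ by more than $\delta$. Such a drop is hardly more probable than an entry twice as large in the error of the enlarged problem. After $O(\ln N)$ repetitions, we reach an entry too large to be compatible with (2).

## 3 Weibull Matrices

### 3.1 Deterministic Properties of the Near-Maximizers

Put $\mathbf z:=\Delta_1(\mathbf y)$ and $\mathbf v:=\mathbf z-\mathbf x$. For an index $j$, consider the problem in which the $j$th column is deleted and the data are $\mathbf y^j:=\mathbf y-x_j\mathbf a_j$. Denote its polytope, value, maximizer, and near-maximizers by $P^j$, $Q^j$, $\mathbf u^j$, and $U^j_\delta$. None of them depends on $\mathbf a_j$.

**Lemma 5.** For every $j$ and every $\delta\ge0$:

(a) $-v_j\langle\mathbf a_j,\mathbf u'\rangle\le\delta+|v_j|$ for all $\mathbf u'\in U^j_\delta$;

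(b) $U_\delta\subseteq U^j_{\delta'}$, where $\delta':=\delta+(|\langle\mathbf a_j,\mathbf u^j\rangle|+3)|v_j|$.

*Proof.* Let $\mathbf u$ be the maximizer of the full problem. We have $\mathbf y^j=\sum_{k\ne j}z_k\mathbf a_k+v_j\mathbf a_j$. By (6), every $\mathbf u'\in P^j$ therefore satisfies
$$\langle\mathbf u'-\mathbf u,\mathbf y^j\rangle\le v_j\langle\mathbf a_j,\mathbf u'-\mathbf u\rangle\le v_j\langle\mathbf a_j,\mathbf u'\rangle+|v_j|.\tag{8}$$
Since $\mathbf u\in P^j$, the left-hand side is at least $-\delta$ when $\mathbf u'\in U_\delta^j$. This proves (a).

Taking $\mathbf u'=\mathbf u^j$ in (8) gives $Q^j-\langle\mathbf u,\mathbf y^j\rangle\le(|\langle\mathbf a_j,\mathbf u^j\rangle|+1)|v_j|$. If $\mathbf u'\in U_\delta$, then $z_j\langle\mathbf a_j,\mathbf u'-\mathbf u\rangle\le0$ by (6), so that
$$\langle\mathbf u'-\mathbf u,\mathbf y^j\rangle=\langle\mathbf u'-\mathbf u,\mathbf y\rangle-(z_j-v_j)\langle\mathbf a_j,\mathbf u'-\mathbf u\rangle\ge-\delta-2|v_j|.$$
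These two inequalities prove (b). $\square$

The next lemma shows that $U_\delta$ can be narrow only if each of its points almost saturates many constraints.

**Lemma 6.** Let $m\ge40$ and $0<\gamma<1$, and suppose that $\|\mathbf a_j\|_2\le M$ for all $j$. If some $\mathbf u\in U_\delta$ satisfies $|\langle\mathbf a_j,\mathbf u\rangle|\ge1-\gamma$ for fewer than $7m/8$ indices, then, with an absolute constant $c>0$,
$$\omega(U_\delta)\ge \frac{c\,\gamma\sqrt m}{M\sqrt{\ln N}}.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the subspace orthogonal to $\mathbf y$ and to the columns with these indices. Its rank is at least $m/8-1\ge m/10$. Put $F(\mathbf g):=\max_j|\langle\mathbf a_j,\Pi\mathbf g\rangle|$. Then $\mathbf u+\gamma\Pi\mathbf g/F(\mathbf g)\in U_\delta$ almost surely. The Cauchy–Schwarz inequality gives
$$\sqrt m\,\omega(U_\delta)\ge\gamma\,\mathbb E\frac{\|\Pi\mathbf g\|_2^2}{F(\mathbf g)}\ge\gamma\,\frac{(\mathbb E\|\Pi\mathbf g\|_2)^2}{\mathbb EF(\mathbf g)}\ge\frac{c\,\gamma m}{M\sqrt{\ln N}}.\qquad\square$$

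### 3.2 Auxiliary Lemmas

For the rest of Section 3, we work under the hypotheses of Theorem 1 and set
$$L:=\ln N,\qquad b:=\kappa+2,\qquad \sigma:=\sigma_s(\mathbf x)_2+\|\mathbf e\|_2.$$
Constants depend only on $r$ and $\kappa$, and $c,C$ may change from line to line. An event is called *likely* if its complement has probability $O(N^{-b})$.

By taking $c_1$ large, we may assume that $N$ exceeds any given constant. The inequality $1\le c_2s_*$ implies $m\ge1/c_2$ and $L\le c_2m+\ln m$. Hence, for $c_2$ small, (1), (2), and (7) are likely for any given number of columns between $N-1$ and $2N$.

The restriction $r\le2$ enters our arguments through the following observation.

**Lemma 7.** The variable $\xi$ has the law of $\psi(g)$, where $g$ is standard normal, $\psi$ is odd, and $\psi(t)-\psi(t')\ge(t-t')/4$ for all $t\ge t'$.

*Proof.* For $t\ge0$, take $\psi(t):=H(t)^{1/r}/\mu_r$ with $H(t):=-\ln\Pr(|g|>t)$. The function $H$ is convex and vanishes at zero, so $H'(t)\ge H(t)/t$. It also satisfies $H(t)\ge\max\{t^2/2,\sqrt{2/\pi}\,t\}$, so $H^{1/r}\ge\min\{H,\sqrt H\}\ge t/\sqrt2$. Since $r\mu_r\le2\sqrt2$, we obtain $\psi'(t)\ge H(t)^{1/r}/(r\mu_rt)\ge1/4$ for $t>0$. $\square$

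**Lemma 8.** Let $\boldsymbol\xi\in\mathbb R^d$, $d\le2N^2$, have independent entries distributed as $\xi$. Let $\boldsymbol\xi'$ be obtained by replacing with zero the entries of modulus larger than $BL$. For a suitable constant $B$, it is likely that $\boldsymbol\xi=\boldsymbol\xi'$, and the following statements hold.

(a) $\Pr(|\langle\boldsymbol\xi,\mathbf w\rangle|> t\|\mathbf w\|_2)\le2e^{-ct}$ for all $\mathbf w$ and all $t\ge0$.

(b) If $f$ is convex and $\lambda$-Lipschitz, then $|\mathbb Ef(\boldsymbol\xi)-\mathbb Ef(\boldsymbol\xi')|\le\lambda$, and
$$\Pr\big(|f(\boldsymbol\xi')-\mathbb Ef(\boldsymbol\xi')|>C\lambda L\sqrt t\big)\le2e^{-t},\qquad t\ge1.$$

(c) For every nonempty bounded set $W$,
$$\mathbb E\sup_{W}\langle\boldsymbol\xi,\mathbf w\rangle\ge\tfrac14\,\mathbb E\sup_W\langle\mathbf g,\mathbf w\rangle,\qquad \mathbb E\sup_W\langle\boldsymbol\xi',\mathbf w\rangle\le CL\,\mathbb E\sup_W\langle\mathbf g,\mathbf w\rangle.$$

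*Proof.* The tail of $\xi$ is subexponential. For $B$ large, this gives $\Pr(\boldsymbol\xi\ne\boldsymbol\xi')\le N^{-b}$ and $\mathbb E\|\boldsymbol\xi-\boldsymbol\xi'\|_2\le1$. Part (a) is Bernstein's inequality. The deviation bound in (b) is Talagrand's inequality for convex functions of bounded independent variables. Part (c) follows from the contraction principle, using $|\psi(g)|\ge|g|/4$ for the first inequality and $|\xi_i'|\le BL$ for the second. See [2, 16] for these three tools. $\square$

For a fixed vector $\mathbf w$, part (b) applied to $\|A\mathbf w\|_2$ shows that it is likely that
$$\|A\mathbf w\|_2\le\big(1+CL^{3/2}/\sqrt m\big)\|\mathbf w\|_2.\tag{9}$$
If $m<L^{26}$ or $\sigma=0$, then (2) and (9) already imply (3). **From now on we assume that $m\ge L^{26}$ and $\sigma>0$.**

Let $\mathbf a$ denote a generic column, independent of everything else. The next lemma says that the tail of $\langle\mathbf a,\mathbf u\rangle$ cannot end abruptly.

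**Lemma 9.** There is a constant $c_0>0$ such that, with $\gamma:=c_0L^{-3/2}$, the following holds. If $t\ge1/2$ and $\Pr(\langle\mathbf a,\mathbf u\rangle\ge t)\ge N^{-2}$, then
$$\Pr(\langle\mathbf a,\mathbf u\rangle\ge t+7\gamma)\ge e^{-5}\Pr(\langle\mathbf a,\mathbf u\rangle\ge t).$$

*Proof.* The hypothesis and Lemma 8(a) force $\|\mathbf u\|_2\ge c\sqrt m/L$. Write $\mathbf a=\psi(\mathbf g)/\sqrt m$, with $\psi$ acting entrywise. Let $E$ be the set of $\mathbf g$ for which $\langle\mathbf a,\mathbf u\rangle\ge t$, and let $\mathbf h:=L^{-1/2}\mathbf u/\|\mathbf u\|_2$. By Lemma 7, replacing $\mathbf g$ by $\mathbf g+\mathbf h$ increases $\langle\mathbf a,\mathbf u\rangle$ by at least $\|\mathbf u\|_2/(4\sqrt{mL})$. This is at least $7\gamma$ if $c_0$ is small. Finally,
$$\Pr(\mathbf g\in E+\mathbf h)=\mathbb E\big[\mathbf 1_E(\mathbf g)e^{-\langle\mathbf g,\mathbf h\rangle-\|\mathbf h\|_2^2/2}\big]\ge e^{-4}\big(\Pr(\mathbf g\in E)-\Pr(\langle\mathbf g,\mathbf h\rangle>3)\big),$$
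and the last probability is at most $N^{-9/2}$. $\square$

The value of $\gamma$ is now fixed.

**Lemma 10.** Let $W\subseteq\rho B_2^m$ be a fixed nonempty set, and let $1\le k\le n\le2N$. For independent columns $\mathbf a_1,\dots,\mathbf a_n$, it is likely that every $\mathbf w\in W$ satisfies
$$|\langle\mathbf a_j,\mathbf w\rangle|>C_*\Big(\frac{L\,\omega(W)}{\sqrt k}+\frac{L^{3/2}\rho}{\sqrt m}\Big)$$
for fewer than $k$ indices $j$.

*Proof.* We may replace the entries by their truncations. Fix a set $J$ of size $k$ and signs $\varepsilon_j$, $j\in J$. The quantity
$$f:=\sup_{\mathbf w\in W}\sum_{j\in J}\varepsilon_j\langle\mathbf a_j,\mathbf w\rangle$$
is a convex, $\rho\sqrt{k/m}$-Lipschitz function of the unnormalized entries. Its mean is at most $CL\sqrt k\,\omega(W)$ by Lemma 8(c). Apply Lemma 8(b) with $t=(b+2)kL$, and take a union bound over the at most $(4N)^k$ choices of $J$ and of signs. It is then likely that, for all these choices,
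$$f\le CL\sqrt k\,\omega(W)+CkL^{3/2}\rho/\sqrt m.$$
Dividing by $k$ gives the result. $\square$

We fix $\rho:=\gamma\sqrt m/(C_*L^{3/2})$. Thus $\rho\asymp\sqrt m/L^3$, and the second term of the threshold in Lemma 10 equals $\gamma$. The last lemma converts almost saturated constraints into a chance of violating a new one.

**Lemma 11.** There is a constant $c>0$ such that, with $p_0:=cm/(NL^4)$ and
$$V:=\{\mathbf u\in\mathbb R^m:\Pr(|\langle\mathbf a,\mathbf u\rangle|\ge1+3\gamma)\ge p_0\},$$
the following event is likely for $2N$ independent columns. Every $\mathbf u\in RB_2^m$ that satisfies $|\langle\mathbf a_j,\mathbf u\rangle|\ge1-\gamma$ for at least $7m/8$ indices belongs to $V$.

*Proof.* Let $\mathcal N$ be a $\rho$-net of $RB_2^m$ of cardinality at most $(3R/\rho)^m\le(CL^3)^m$. Put $p_1:=c'm/(NL^4)$, and call $\mathbf u_0\in\mathcal N$ *light* if $\Pr(|\langle\mathbf a,\mathbf u_0\rangle|\ge1-3\gamma)<p_1$.

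For a light point, the probability that $|\langle\mathbf a_j,\mathbf u_0\rangle|\ge1-3\gamma$ for at least $3m/4$ indices is at most
$$\Big(\frac{2eNp_1}{3m/4}\Big)^{3m/4}\le\big((8c')^{3/4}L^{-3}\big)^m.$$
If $c'$ is small, then with probability at least $1-e^{-m}$ this occurs for no light point. Moreover, Lemma 10 with $W=\rho B_2^m$ and $k=\lfloor m/8\rfloor$ shows that it is likely that each $\mathbf w\in\rho B_2^m$ has $|\langle\mathbf a_j,\mathbf w\rangle|>2\gamma$ for fewer than $m/8$ indices.

On these two events, let $\mathbf u$ be as in the statement, and let $\mathbf u_0\in\mathcal N$ be within distance $\rho$ of it. Then $|\langle\mathbf a_j,\mathbf u_0\rangle|\ge1-3\gamma$ for at least $3m/4$ indices, so $\mathbf u_0$ is not light. Since $p_1\ge1/N$, Lemma 8(a) gives
$$\Pr(|\langle\mathbf a,\mathbf u-\mathbf u_0\rangle|>\gamma)\le2e^{-cL^{3/2}}\le p_1/2.$$
By symmetry, $\Pr(\langle\mathbf a,\mathbf u\rangle\ge1-4\gamma)\ge p_1/4\ge N^{-2}$. Lemma 9 now yields $\mathbf u\in V$ with $p_0=e^{-5}p_1/4$. $\square$

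### 3.3 Proof of the Entrywise Estimate for Weibull Matrices

Extend $A$ by independent columns $\mathbf a_{N+1},\dots,\mathbf a_{2N}$, and extend $\mathbf x$ by zeros. The data $\mathbf y$ are unchanged. For $N\le N'\le2N$, let $Q(N')$, $U_\delta(N')$, and $\mathbf v(N')$ be the value, the near-maximizers, and the error of the problem that uses the first $N'$ columns. By (2) and (9), it is likely that
$$\|\mathbf v(N')\|_2\le C\sigma.\tag{10}$$
The next three propositions are the three implications announced in Section 2.

**Proposition 12.** Let $K\ge L^2$, $\delta>0$, and $N\le N'\le2N$. Then
$$\Pr\big(\omega(U_\delta(N'))\ge K\ \text{ and }\ \|\mathbf v(N')\|_\infty>10\delta/K\big)=O(N^{1-b}).$$

*Proof.* Fix $j\le N'$ and condition on all the columns except $\mathbf a_j$. It is likely that $P^j\subseteq RB_2^m$. In that case, Lemma 8(a) makes it likely that $|\langle\mathbf a_j,\mathbf u^j\rangle|\le CL$.

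Define
$$\delta_j:=\inf\{t\ge0:\omega(U^j_t)\ge K\},$$
which does not depend on $\mathbf a_j$. If $\delta_j$ is finite, the infimum is attained, because the compact sets $U_t^j$ decrease to $U^j_{\delta_j}$ as $t\downarrow\delta_j$. The supremum of $\langle\pm\mathbf a_j,\cdot\rangle$ over this set is a convex, $R/\sqrt m$-Lipschitz function of the unnormalized entries. By Lemma 8(b) and (c), it is therefore likely that, for both signs,
$$\sup_{\mathbf u'\in U^j_{\delta_j}}\langle\pm\mathbf a_j,\mathbf u'\rangle\ge\frac K4-CL^{3/2}\ge\frac K5+1.$$
Lemma 5(a) then gives $K|v_j|/5\le\delta_j$. This inequality is trivial when $\delta_j=\infty$.

If $\omega(U_\delta(N'))\ge K$, Lemma 5(b) gives $\delta_j\le\delta+CL|v_j|\le\delta+K|v_j|/10$. Hence $|v_j|\le10\delta/K$. A union bound over $j$ completes the proof. $\square$

**Proposition 13.** There is a constant $C_1$ such that the following holds. Let $L^2\le K\le L^3$, $n:=\lceil C_1K^2L^{10}N/m\rceil$, $\delta>0$, and $N\le N'\le2N-n$. Then
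$$\Pr\big(\omega(U_\delta(N'))<K\ \text{ and }\ Q(N')-Q(N'+n)\le\delta\big)=O(N^{-b}).$$

*Proof.* Write $U:=U_\delta(N')$. It is likely that the first $N'$ columns have norms at most $BL$, satisfy (7), and satisfy the conclusion of Lemma 11. Condition on such columns, and suppose that $\omega(U)<K$.

The lower bound in Lemma 6 is at least $c\sqrt m/L^3\ge cL^{10}>K$. Every point of $U$ therefore almost saturates at least $7m/8$ constraints. By Lemma 11, $U\subseteq V$.

Let $\mathcal M$ be a maximal $\rho$-separated subset of $U$. Sudakov's inequality [16] states that $\rho\sqrt{\ln|\mathcal M|}\le C\sqrt m\,\omega(U)$. Hence
$$\ln|\mathcal M|\le k:=\lceil CK^2L^6\rceil,$$
where we take $C\ge1$. Choose $C_1$ so that $np_0\ge16k$.

Now draw the $n$ new columns. By Chernoff's bound and a union bound, with probability at least $1-e^ke^{-2k}$, every $\mathbf u_0\in\mathcal M$ satisfies $|\langle\mathbf a_j,\mathbf u_0\rangle|\ge1+3\gamma$ for at least $k$ new columns.

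Apply Lemma 10 to the new columns and to $W:=(U-U)\cap\rho B_2^m$. We have $\omega(W)\le2K$, so $C_*L\,\omega(W)/\sqrt k\le CL^{-2}\le\gamma$. It is thus likely that each $\mathbf w\in W$ has $|\langle\mathbf a_j,\mathbf w\rangle|>2\gamma$ for fewer than $k$ new columns.

Every $\mathbf u\in U$ has the form $\mathbf u_0+\mathbf w$ with $\mathbf u_0\in\mathcal M$ and $\mathbf w\in W$. On the last two events, some new column therefore satisfies $|\langle\mathbf a_j,\mathbf u\rangle|\ge1+\gamma$. The maximizer of the enlarged problem then lies outside $U$, although it satisfies the first $N'$ constraints. This means that $Q(N'+n)<Q(N')-\delta$. $\square$

The new columns carry no signal, so they are not exchangeable with the old ones. The next proof overcomes this by swapping them with columns that carry very little.

**Proposition 14.** There is a constant $C_0\ge1$ such that, for $1\le n\le N/4$, $N\le N'\le2N-n$, and $\lambda>0$,
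$$\Pr\Big(Q(N')-Q(N'+n)>C_0\Big(L^2\lambda+L\sigma\frac{n\sqrt m}{N}+L^2\sigma\sqrt{\frac nN}\Big)\Big)\le\Pr\big(\|\mathbf v(N'+n)\|_\infty>\lambda\big)+O(N^{-b}).$$

*Proof.* In this proof, $A$ denotes the matrix with $N'+n$ columns. Put $q:=\lfloor N/(2n)\rfloor\ge N/(4n)$, and let $T\subseteq[N]$ index $nq$ smallest absolute entries among $x_1,\dots,x_N$. Since $nq\le N/2$ and $s\le N/4$,
$$\|\mathbf x_T\|_2\le\sigma,\qquad\|\mathbf x_T\|_\infty\le2\sigma/\sqrt N.$$

Split $T$ into groups $T_1,\dots,T_n$ of size $q$. Choose uniform indices $k_i\in T_i$ and uniform signs $\varepsilon_i$, independently of each other and of $A$. Define $\tilde A$ by
$$\tilde{\mathbf a}_{k_i}:=\varepsilon_i\mathbf a_{N'+i},\qquad\tilde{\mathbf a}_{N'+i}:=\varepsilon_i\mathbf a_{k_i},$$
with all other columns unchanged. Given $(k_i,\varepsilon_i)_i$, the matrix $\tilde A$ has the law of $A$. Hence $\tilde A$ is also independent of $(k_i,\varepsilon_i)_i$. With $\tilde{\mathbf y}:=\tilde A\mathbf x+\mathbf e$, we have
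$$\tilde{\mathbf y}-\mathbf y=\sum_ix_{k_i}(\varepsilon_i\mathbf a_{N'+i}-\mathbf a_{k_i})=\sum_ix_{k_i}(\tilde{\mathbf a}_{k_i}-\varepsilon_i\tilde{\mathbf a}_{N'+i}).\tag{11}$$

It suffices to bound the drop $\tilde Q(N')-\tilde Q(N'+n)$ associated with $(\tilde A,\tilde{\mathbf y})$. Let $\mathbf z$ and $\mathbf u$ be the minimizer and the maximizer for $(A,\mathbf y)$. Let $\tilde{\mathbf u}$ be the maximizer for the first $N'$ columns of $\tilde A$ and the data $\tilde{\mathbf y}$. The vector $\mathbf u$ satisfies all the constraints given by $\tilde A$, so
$$\tilde Q(N')-\tilde Q(N'+n)\le\langle\tilde{\mathbf u}-\mathbf u,\mathbf y\rangle+\langle\tilde{\mathbf u},\tilde{\mathbf y}-\mathbf y\rangle-\langle\mathbf u,\tilde{\mathbf y}-\mathbf y\rangle.\tag{12}$$

By (7), (9), and (10), it is likely that
$$\|\mathbf u\|_2,\|\tilde{\mathbf u}\|_2\le R\qquad\text{and}\qquad\|A\mathbf x_T\|_2,\|\tilde A\mathbf x_T\|_2,\|\mathbf z_T\|_2\le C\sigma.$$
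Since $\tilde{\mathbf u}$ is independent of the last $n$ columns of $\tilde A$, it is also likely that $|\langle\tilde{\mathbf a}_{N'+i},\tilde{\mathbf u}\rangle|\le CL$ for all $i$. Outside an event of probability $\Pr(\|\mathbf v(N'+n)\|_\infty>\lambda)$, we have $\|\mathbf z_T\|_\infty\le\lambda+2\sigma/\sqrt N$. Each of these conditions concerns $A$ alone or $\tilde A$ alone.

Consider the first term of (12). Up to sign, all columns of $A$ other than the $\mathbf a_{k_i}$ are among the first $N'$ columns of $\tilde A$. Since $\mathbf y=A\mathbf z$ and $\langle\mathbf u,\mathbf y\rangle=\|\mathbf z\|_1$, this gives
$$\langle\tilde{\mathbf u}-\mathbf u,\mathbf y\rangle\le CL\sum_i|z_{k_i}|.$$
Given $A$, the summands are independent and lie in $[0,\|\mathbf z_T\|_\infty]$. Because $\mathbf z$ is $m$-sparse, their total mean is $\|\mathbf z_T\|_1/q\le C\sigma\sqrt m/q$. By Chernoff's bound, except on a further event of probability $O(N^{-b})$,
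$$\langle\tilde{\mathbf u}-\mathbf u,\mathbf y\rangle\le CL\Big(\sigma\frac{n\sqrt m}{N}+L\Big(\lambda+\frac{\sigma}{\sqrt N}\Big)\Big).$$

For the second term, condition on $\tilde A$ and use the second expression in (11). We obtain a sum of $n$ independent variables bounded by $CL\sigma/\sqrt N$, whose mean is $\langle\tilde{\mathbf u},\tilde A\mathbf x_T\rangle/q$. By Hoeffding's inequality, it is likely that
$$|\langle\tilde{\mathbf u},\tilde{\mathbf y}-\mathbf y\rangle|\le C\sigma\frac{n\sqrt m}{N}+CL^{3/2}\sigma\sqrt{\frac nN}.$$
The third term obeys the same bound, by conditioning on $A$ and using the first expression in (11). Substituting the three bounds into (12) concludes the proof. $\square$

*Proof of Theorem 1.* Set $K:=30C_0L^2$, and let $n$ be given by Proposition 13. Then
$$n/N\le CL^{14}/m\le CL^{-12}.$$
We can therefore choose $\lambda_0=C_2L^{13}\sigma/\sqrt m$, with $C_2\ge1$ a constant, so that
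$$L\sigma\frac{n\sqrt m}N+L^2\sigma\sqrt{\frac nN}\le L^2\lambda_0.$$

Let $\lambda\ge\lambda_0$ and $N\le N'\le2N-n$. Put $\delta:=3C_0L^2\lambda$, so that $10\delta/K=\lambda$. We apply Proposition 12, then Proposition 13, and then Proposition 14 with $2\lambda$ in place of $\lambda$:
$$\begin{aligned}
\Pr(\|\mathbf v(N')\|_\infty>\lambda)&\le\Pr(\omega(U_\delta(N'))<K)+O(N^{1-b})\\
&\le\Pr(Q(N')-Q(N'+n)>\delta)+O(N^{1-b})\\
&\le\Pr(\|\mathbf v(N'+n)\|_\infty>2\lambda)+O(N^{1-b}).
\end{aligned}$$
Iterate this inequality $I:=\lceil2L\rceil$ times, which is allowed because $In\le N$. We obtain
$$\Pr(\|\mathbf v(N)\|_\infty>\lambda_0)\le\Pr(\|\mathbf v(N+In)\|_\infty>2^I\lambda_0)+O(LN^{1-b}).$$
Since $2^I\lambda_0\ge\sqrt N\sigma$, the probability on the right is $O(N^{-b})$ by (10). As $b=\kappa+2$ and $N$ is large, the total is at most $N^{-\kappa}$. $\square$

**Remark.** Light tails alone do not imply (3). Let $\xi$ be a random sign, let $\mathbf x=0$, and let $\mathbf e$ be the first canonical vector of $\mathbb R^m$. After changing the signs of some columns, we may write $\sqrt m\,\mathbf a_j=(1,\mathbf b_j)$. Every nonnegative solution of $A\mathbf z=\mathbf e$ is then a minimizer, with norm $\sqrt m$. For $N\ge Cm$, the convex hull of $\mathbf b_2,\dots,\mathbf b_N$ contains $cB_2^{m-1}$ with high probability [12, Theorem 1.6 and Remark 1.7]. It then contains $-c\,\mathbf b_1/\sqrt m$, which produces a minimizer with $z_1\ge c/2$. For this distribution, Lemma 9 fails.

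## 4 Gaussian Matrices

We first treat Gaussian measurement errors. We attach to the reconstruction error a random pair whose density, summed over all supports and sign patterns, is at most a Gaussian density. Throughout this section, $2\le m<N$, the vector $\mathbf x$ and a number $\eta>0$ are fixed, and $G:=\sqrt mA$. We write $\tau(\mathbf v):=(\|\mathbf v\|_2^2+\eta^2)^{1/2}$.

### 4.1 Sufficiency of a Thresholding Representation

**Definition 15.** A pair $(\mathbf g,t)\in\mathbb R^{N+1}\times(0,\infty)$ *represents* $\mathbf v\in\mathbb R^N$ if $\mathbf g=Y+Z$, where $\langle Y,Z\rangle=0$, $\|Y\|_2^2=t$, and
$$Y=\alpha(\mathbf v,\eta),\qquad Z=(\theta\mathbf w,\zeta),\qquad\|\mathbf w\|_\infty\le1,\qquad\langle\mathbf w,\mathbf x+\mathbf v\rangle=\|\mathbf x+\mathbf v\|_1$$
for some $\alpha,\theta>0$, $\zeta\in\mathbb R$, and $\mathbf w\in\mathbb R^N$.

In this situation, $\mathbf x+\mathbf v$ is the soft-thresholding of $\mathbf x+\mathbf g_{[N]}/\alpha$ at level $\theta/\alpha$.

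**Lemma 16.** A pair $(\mathbf g,t)$ represents at most one vector. If it represents $\mathbf v$, if $t\ge m$, and if $\mathbf x+\mathbf v$ has $m$ nonzero entries, then
$$\|\mathbf v\|_\infty\le(2\|\mathbf g\|_\infty+1)\,\tau(\mathbf v)/\sqrt m.$$

*Proof.* Suppose that the pair represents $\mathbf v_1$ and $\mathbf v_2$, labeled so that $\|\mathbf x+\mathbf v_2\|_1\le\|\mathbf x+\mathbf v_1\|_1$. Using $\langle Y_1,Z_1\rangle=0$, we get
$$\langle Z_1,Y_2\rangle=\theta_1\alpha_2\langle\mathbf w_1,\mathbf v_2-\mathbf v_1\rangle\le\theta_1\alpha_2(\|\mathbf x+\mathbf v_2\|_1-\|\mathbf x+\mathbf v_1\|_1)\le0.$$
Hence $t=\langle\mathbf g,Y_2\rangle\le\langle Y_1,Y_2\rangle$. Both $Y_1$ and $Y_2$ have squared norm $t$, so they are equal. Since $\eta>0$, it follows that $\mathbf v_1=\mathbf v_2$.

For the second assertion, note that $|w_j|=1$ on the support of $\mathbf x+\mathbf v$. Taking Euclidean norms on this support in $\theta\mathbf w=\mathbf g_{[N]}-\alpha\mathbf v$ gives $\theta\le\|\mathbf g\|_\infty+\sqrt{t/m}$. Thus $\alpha\|\mathbf v\|_\infty\le2\|\mathbf g\|_\infty+\sqrt{t/m}$. It remains to use $\alpha=\sqrt t/\tau(\mathbf v)$ and $t\ge m$. $\square$

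### 4.2 Auxiliary Lemmas

We write $\chi_k$ for the norm of a standard Gaussian vector in $\mathbb R^k$. The vector $\mathbf h$ is standard Gaussian in $\mathbb R^m$ and independent of the matrices below.

**Lemma 17.** (a) If $H$ is a standard Gaussian $m\times(m-1)$ matrix, then $H^\dagger\mathbf h$ has the law of $\mathbf g'/\chi_2$, where $\mathbf g'$ is standard Gaussian in $\mathbb R^{m-1}$ and independent of $\chi_2$.

(b) For fixed $\mathbf b$, the distance from the origin to $\{\mathbf v:G\mathbf v=\mathbf b\}$ has the law of $\|\mathbf b\|_2/\chi_{N-m+1}$.

*Proof.* Let $H$ be standard Gaussian of size $d_1\times d_2$ with $d_1\ge d_2$, and let $\mathbf w$ be a unit vector. Then $\langle\mathbf w,(H^\top H)^{-1}\mathbf w\rangle^{-1}$ has the law of $\chi^2_{d_1-d_2+1}$. Indeed, after a rotation, it is the squared distance from the first column to the span of the others.

Taking $H=G^\top$ proves (b). In (a), both vectors are rotation invariant. Moreover, $\|H^\dagger\mathbf h\|_2^2$ has the law of $\langle\mathbf g',(H^\top H)^{-1}\mathbf g'\rangle$, hence that of $\|\mathbf g'\|_2^2/\chi_2^2$. $\square$

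The next lemma passes from Gaussian errors to fixed errors.

**Lemma 18.** Let $\mathcal E$ be a measurable set of affine subspaces of $\mathbb R^N$ of codimension $m$. If $\|\mathbf b\|_2=\eta\sqrt m$, then
$$\Pr(\{\mathbf v:G\mathbf v=\mathbf b\}\in\mathcal E)\le CN\Pr(\{\mathbf v:G\mathbf v=\eta\mathbf h\}\in\mathcal E).$$

*Proof.* These random subspaces are rotation invariant. Their laws are therefore determined by the laws of their distances to the origin. Let $\pi(\beta)$ be the probability of $\mathcal E$ when the right-hand side has norm $\beta$, and put $k:=N-m+1$. By Lemma 17(b), there is a function $F\ge0$, independent of $\beta$, such that
$$\pi(\beta)=\int_0^\infty F(t)\,\beta^kt^{k-1}e^{-\beta^2t^2/2}\,dt.$$
Thus $\pi(\beta)/\beta^k$ is nonincreasing. Whenever $m(1-1/N)\le\|\mathbf h\|_2^2\le m$, it follows that
$$\pi(\eta\|\mathbf h\|_2)\ge(1-1/N)^{k/2}\pi(\eta\sqrt m)\ge\pi(\eta\sqrt m)/2.$$
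This condition on $\mathbf h$ has probability at least $c\sqrt m/N$. $\square$

### 4.3 Proof of the Entrywise Estimate for Gaussian Matrices

Given $\lambda>0$, call $\mathbf v$ *bad* if $\|\mathbf v\|_\infty>(2\lambda+1)\tau(\mathbf v)/\sqrt m$.

**Proposition 19.** The minimizer of $\|\mathbf x+\mathbf v\|_1$ subject to $G\mathbf v=\eta\mathbf h$ is bad with probability at most $CN^2e^{-\lambda^2/2}$, where $C$ is an absolute constant.

*Proof.* Given $G$, the data $G\mathbf x+\eta\mathbf h$ have a density. So the reconstructed vector almost surely has exactly $m$ nonzero entries.

*The candidate attached to a sign pattern.* Fix $\boldsymbol\varepsilon\in\{-1,0,1\}^N$ whose support $S$ has size $m$. In $\mathbb R^{N+1}$, put
$$\mathbf f:=(\boldsymbol\varepsilon,0)/\sqrt m,\qquad\mathbf d:=(-\mathbf x_{\overline S},\eta).$$
Let $E$ be the space of vectors supported on $S$ and orthogonal to $\mathbf f$, and let $F:=E^\perp$. Then $\dim E=m-1$, and $\mathbf f,\mathbf d$ are orthogonal vectors of $F$. Let $H$ and $H'$ be the restrictions to $E$ and $F$ of the standard Gaussian matrix $\bar G:=[G,-\mathbf h]$.

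Let $X=(\mathbf v,\eta)$ be the solution of $\bar GX=0$ with $\mathbf v_{\overline S}=-\mathbf x_{\overline S}$. Let $\boldsymbol\nu$ be the unit normal to the range of $H$ for which $\langle\boldsymbol\nu,\bar G\mathbf f\rangle>0$, and set $Z:=\bar G^\top\boldsymbol\nu$. Then $Z\in F$ and $\langle Z,X\rangle=0$. We may write $Z=(\theta\mathbf w,\zeta)$ with $\theta:=\langle Z,\mathbf f\rangle/\sqrt m>0$ and $\mathbf w_S=\boldsymbol\varepsilon_S$.

Consider the event
$$O_{\boldsymbol\varepsilon}:=\{\operatorname{sgn}(\mathbf x+\mathbf v)=\boldsymbol\varepsilon,\ \|\mathbf w\|_\infty\le1\},$$
which is determined by $(X,Z)$. Suppose that the reconstructed vector has sign pattern $\boldsymbol\varepsilon$. It then equals $\mathbf x+\mathbf v$, and (6) shows that the dual maximizer for $G$ is $\boldsymbol\nu/\theta$. Hence $O_{\boldsymbol\varepsilon}$ occurs. It is therefore enough to bound $\sum_{\boldsymbol\varepsilon}\Pr(O_{\boldsymbol\varepsilon},\ \mathbf v\text{ bad})$.

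*The law of the candidate.* Condition on $H$, and decompose $H'$ along the range of $H$ and its normal. These two components are independent. It follows that $Z$ is a standard Gaussian vector of $F$ conditioned on $\langle Z,\mathbf f\rangle>0$, and that $Z$ is independent of $H^\dagger H'$.

The component $X_F$ lies on the line $\mathbf d+\mathbb R\mathbf f$ and is orthogonal to $Z$. It is thus a function of $Z$, namely
$$X_F=\mathbf d-\frac{\langle Z,\mathbf d\rangle}{\langle Z,\mathbf f\rangle}\mathbf f.\tag{13}$$
The other component is $X_E=-H^\dagger H'X_F$. By Lemma 17(a), we may realize the law of $(X,Z)$ by taking
$$X_E=\|X_F\|_2\,\mathbf g'/\chi,$$
where $\mathbf g'$ is standard Gaussian in $E$, $\chi$ has the law of $\chi_2$, and $Z,\mathbf g',\chi$ are independent. In this realization, define
$$Y:=\frac{\chi X}{\|X_F\|_2}=\frac{\chi X_F}{\|X_F\|_2}+\mathbf g',\qquad\mathbf g:=Y+Z,\qquad t:=\|Y\|_2^2=\chi^2+\|\mathbf g'\|_2^2.$$
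On $O_{\boldsymbol\varepsilon}$, the pair $(\mathbf g,t)$ represents $\mathbf v$. The variable $t$ has the law of $\chi_{m+1}^2$. It is independent of $(Z,\mathbf g'/\chi)$, and hence of $(X,Z)$.

*The density of $(\mathbf g,t)$.* We claim that $(\mathbf g,t)$ has a Lebesgue density bounded by $\varphi(\mathbf g)$, where $\varphi$ is the standard Gaussian density on $\mathbb R^{N+1}$.

Let $D$ be the plane spanned by $\mathbf d$ and $\mathbf f$. The component of $\mathbf g$ in $D^\perp$ consists of $\mathbf g'$ and of the component of $Z$ in $F\cap D^\perp$. It is standard Gaussian and independent of $(Z_D,\chi)$.

Identify $D$ with $\mathbb C$ by sending $\mathbf d/\|\mathbf d\|_2$ to $1$ and $\mathbf f$ to $i$. Then $Z_D=\sqrt\beta\,e^{i\phi}$, where $\beta$ has the law of $\chi_2^2$ and $\phi$ is independent and uniform on $(0,\pi)$. By (13), $X_F/\|X_F\|_2=-ie^{i\phi}$, so that
$$\mathbf g_D=(\sqrt\beta-i\chi)e^{i\phi}.$$
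The triple $(\beta,\phi,\chi^2)$ has density $(4\pi)^{-1}e^{-(\beta+\chi^2)/2}$. Its image
$$(|\mathbf g_D|^2,\ \arg\mathbf g_D,\ \chi^2)=\big(\beta+\chi^2,\ \phi-\arctan(\chi/\sqrt\beta),\ \chi^2\big)$$
is obtained by an injective map with Jacobian one. Lebesgue measure on $D$ is $\frac12\,d|\mathbf g_D|^2\,d\arg\mathbf g_D$. Hence $(\mathbf g_D,\chi^2)$ has a density bounded by $(2\pi)^{-1}e^{-|\mathbf g_D|^2/2}$. For fixed $\mathbf g$, passing from $\chi^2$ to $t=\chi^2+\|\mathbf g_E\|_2^2$ is a translation. This proves the claim.

*Summation over the sign patterns.* Let $\Omega_{\boldsymbol\varepsilon}$ be the set of pairs that represent some $\mathbf v$ with $\operatorname{sgn}(\mathbf x+\mathbf v)=\boldsymbol\varepsilon$. These sets are semialgebraic, and they are pairwise disjoint by Lemma 16. The independence of $t$, the second part of Lemma 16, and the density bound give
$$\Pr(O_{\boldsymbol\varepsilon},\ \mathbf v\text{ bad})\,\Pr(m\le\chi_{m+1}^2\le2m)\le\int_{\Omega_{\boldsymbol\varepsilon}}\mathbf 1_{\{\|\mathbf g\|_\infty>\lambda,\ m\le t\le2m\}}\,\varphi(\mathbf g)\,d\mathbf g\,dt.$$
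By disjointness, the right-hand sides sum to at most $2m(N+1)e^{-\lambda^2/2}$. Since $\Pr(m\le\chi^2_{m+1}\le2m)\ge c$, the proposition follows. $\square$

*Proof of Theorem 2.* Suppose first that $\mathbf e\ne0$, and take $\eta:=\|\mathbf e\|_2$. The error $\mathbf v$ depends only on the feasible subspace $\{\mathbf v:G\mathbf v=\sqrt m\,\mathbf e\}$. Lemma 18 and Proposition 19 therefore give
$$\Pr\Big(\|\mathbf v\|_\infty>\frac{2\lambda+1}{\sqrt m}\big(\|\mathbf v\|_2^2+\|\mathbf e\|_2^2\big)^{1/2}\Big)\le CN^3e^{-\lambda^2/2}.$$
The same bound holds for $\mathbf e=0$, by the continuity of $\Delta_1$ and Fatou's lemma. Taking $\lambda$ to be a large multiple of $\sqrt{\ln N}$ proves (4).

For (5), we combine (4), used with $\kappa+1$, with (2) and with the bound $\|A\mathbf x_{\overline S}\|_2\le2\|\mathbf x_{\overline S}\|_2$. The last two estimates fail with probability at most $4e^{-cm}$. As in Section 3.2, this is at most $N^{-\kappa-1}$ when $c_2$ is small. $\square$

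*Proof of Corollary 3.* If $c_3$ is large, then $2s\le c_2s_*$. Apply (3) or (5), as well as (2), with $2s$ in place of $s$ and $\kappa+1$ in place of $\kappa$. In (2), bound $\|A\mathbf x_{\overline S}\|_2$ by (9) in the Weibull case, and as above in the Gaussian case. This gives
$$\max\{\|\mathbf v\|_2,\sqrt s\,\|\mathbf v\|_\infty\}\le C\big(\sigma_{2s}(\mathbf x)_2+\|\mathbf e\|_2\big).$$
The result follows from $\|\mathbf v\|_p\le\|\mathbf v\|_2^{2/p}\|\mathbf v\|_\infty^{1-2/p}$ and $\sigma_{2s}(\mathbf x)_2\le\min\{\sigma_s(\mathbf x)_2,\sigma_s(\mathbf x)_1/\sqrt s\}$. $\square$
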